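# On the Variance of Recursive Kernel Estimates at Almost Every Point under Uniform Mixing with No Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider recursive kernel estimates of a density and its derivatives from a strictly stationary sequence $\{X_j\}$. The kernel satisfies a mild decay condition, and the window widths $a_n$ are regularly varying with negative index. Under uniform mixing, with no mixing rate and no assumption on joint densities, we find the exact asymptotic variance at almost every point. It agrees almost everywhere with that for independent observations if and only if $P(X_0=X_k)=0$ for all $k\ge1$. If the dependence index of Castellana and Leadbetter is also $O(n)$, the exceptional continuity points of the density form a set of Hausdorff dimension zero, and at almost every point dependence changes the normalized variance by $O(a_n^{1/2-\varepsilon})$. For the estimate of the density itself, examples show that the exponent $1/2$ is best possible, that exceptional points occur, and that uniform mixing cannot be replaced by the maximal correlation condition.

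AMS Subject Classification: Primary 62G07; Secondary 62G20, 60G10

Key-words: Density estimation, Recursive estimation, Uniform mixing, Dependence index, Hausdorff dimension

## 1. Introduction

Let $\{X_j\}_{j\in\mathbb Z}$ be a strictly stationary sequence of real random variables with law $\mu$ and density $f$. Given a kernel $K$ and window widths $a_j>0$, the $r$-th derivative of $f$ is estimated by

$$f_n^{(r)}(x)=\frac1n\sum_{j=1}^n\frac1{a_j^{r+1}}K^{(r)}\Big(\frac{x-X_j}{a_j}\Big).\tag{1.1}$$

For $r=0$ this is the recursive estimate of Wolverton and Wagner [17] and Yamato [18]. Write $L=K^{(r)}$ and

$$\Gamma_n(x,y)=na_n^{2r+1}\operatorname{cov}\big[f_n^{(r)}(x),f_n^{(r)}(y)\big].\tag{1.2}$$

For independent observations and $a_n$ regularly varying with index $-\alpha$, one has at continuity points of $f$

$$\lim_{n\to\infty}\Gamma_n(x,y)=\mathbf 1_{\{x=y\}}\,\theta_r f(x)\int L^2,\qquad \theta_r=\frac1{1+(2r+1)\alpha}.\tag{1.3}$$

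Abdul-Al [1, Theorem 3.2] gives (1.3) for $r=0,1$ when the dependence index $\beta_n$ of Castellana and Leadbetter [7] is $o(1/a_n)$. The version for uniform mixing [1, Theorem 3.3(a)] assumes both $\beta_n=o(1/a_n)$ and $\sum\phi(k)^{1/2}<\infty$. Masry [12] treats recursive estimates under summability conditions on the mixing coefficients, and Huang, Chen and Wu [9] treat them under predictive dependence conditions.

For the nonrecursive estimate, Bosq, Merlevède and Peligrad [3] use bounded joint densities and a strong mixing rate of about $k^{-2}$. Bradley [4] uses the logarithmic rate $\sum\rho(2^k)<\infty$; see also Zhao and Lin [19]. To our knowledge, this is the slowest rate under which the variance formula has been obtained for uniformly mixing sequences without a condition like $\beta_n=o(1/a_n)$. Viennet [16] needs no joint densities, but bounds only the order of the integrated variance and assumes summable coefficients of absolute regularity.

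Our purpose is to remove both the rate and the condition on $\beta_n$ under uniform mixing. Under Conditions 1 and 2 below we prove the following.

* For every uniformly mixing sequence with a marginal density and every $r\ge0$, $\Gamma_n(x,x)$ converges to an explicit limit outside a Lebesgue null set. If the pairs $(X_0,X_k)$ have densities, bounded or not, then (1.3) holds for all $x,y$ outside that set (Theorem 3.5). This is deduced from a theorem on a new dependence index (Theorem 3.2).
* If also $\beta_n=O(n)$, then for $0<s\le1$ dependence changes $\Gamma_n$ by $O(a_n^{s/2-\varepsilon})$ at all Lebesgue points of $f$ outside a set of $s$-dimensional Hausdorff measure zero (Theorem 3.6).
* For $r=0$ and $a_n=n^{-\alpha}$, $0<\alpha<1$, the exponent $s/2$ cannot be increased, and the exceptional set for (1.3) can be nonempty. If one assumes only $\rho(k)\to0$, the formula can fail at every interior point of the support (Theorem 3.8).

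The earlier pointwise theorems have no exceptional continuity points. Theorem 3.8 shows that such points are unavoidable under our hypotheses.

## 2. Preliminaries and Notations

Let $M_a^b=\sigma(X_j:a\le j\le b)$, and put

$$\phi(k)=\sup\{|P(B\mid A)-P(B)|:\ A\in M_{-\infty}^0,\ P(A)>0,\ B\in M_k^\infty\},$$

$$\rho(k)=\sup\{|\operatorname{corr}(U,V)|:\ U\in L_2(M_{-\infty}^0),\ V\in L_2(M_k^\infty)\}.$$

The sequence is *uniformly mixing* if $\phi(k)\to0$. It satisfies the *maximal correlation condition* if $\rho(k)\to0$, and this implies strong mixing. We use the inequality $\rho(k)\le2\phi(k)^{1/2}$. We also use the fact that a sequence with countably many independent component sequences, having coefficients $\phi_l,\rho_l$, satisfies

$$\phi(k)\le\sum_l\phi_l(k),\qquad \rho(k)\le\sup_l\rho_l(k).\tag{2.1}$$

For these facts see [5, Sections 1 and 5].

When $(X_0,X_k)$ has a density $f_{0k}$ for every $k\ge1$, the dependence index of [7] is

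$$\beta_n=\sup_{u,v}\sum_{k=1}^{n-1}|f_{0k}(u,v)-f(u)f(v)|.$$

If $f$ and the $f_{0k}$ are uniformly bounded, then $\beta_n=O(n)$.

We introduce a second index, which is always finite. Write $\nu(g)=\int g\,d\nu$ and $\bar g=g-\mu(g)$. Let $P_j$ be a regular conditional law of $X_j$ given $M_{-\infty}^0$. Let $w_j$ be a jointly measurable version of $d(P_j-\mu)/d(P_j+\mu)$ with $|w_j|\le1$. Define a random measure, its mass, and the *conditional dependence index* by

$$\delta_n=\sum_{j=1}^n w_j^2\cdot(P_j+\mu),\qquad D_n=\delta_n(\mathbb R),\qquad \gamma_n=(ED_n^2)^{1/2}.\tag{2.2}$$

The $j$-th summand of $D_n$ is the triangular discrimination between $P_j$ and $\mu$, which is comparable to their squared Hellinger distance (see Le Cam [11]). Always $D_n\le2n$.

The kernel and the window widths are subject to the following conditions.

**Condition 1:** $r\ge0$ is an integer, and $L=K^{(r)}$ is a Borel function with $\sup_z(1+|z|)|L(z)|<\infty$.

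**Condition 2:** For some $\alpha>0$, $a_{[nt]}/a_n\to t^{-\alpha}$ for all $t>0$.

Condition 1 is weaker than Condition 1 of [1]. We do not use the scaling hypothesis (b)(iii) of [1, Theorem 3.2].

**Lemma 2.1** (standard properties of regular variation; see [2]). *Under Condition 2, $\log a_n/\log n\to-\alpha$, $a_{n+1}/a_n\to1$, $\sup_n\max_{j\le n}a_n/a_j<\infty$, and*
$$\frac1n\sum_{j=1}^n(a_n/a_j)^{2r+1}\to\theta_r.$$

For $0<h<1/e$ put

$$G_x(u)=\frac h{h+|u-x|},\qquad \ell=\log(1/h).$$

Then $\int G_x^2\,du=2h$. Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure. Call $x$ an *$s$-point* of a finite Borel measure $\nu$ if $\sup_{t>0}t^{-s}\nu([x-t,x+t])<\infty$. Every continuity point of $f$ is a Lebesgue point of $f$, and every Lebesgue point of $f$ is a $1$-point of $\mu$.

**Lemma 2.2.** *Let $\nu$ be a finite Borel measure and $0<s\le1$.*

(a) *$\mathcal H^s$-almost every $x$ is an $s$-point of $\nu$.*

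(b) *At an $s$-point, $\nu(G_x)=O(h^s\ell)$ and $\nu(G_x^2)=O(h^s)$ as $h\to0$.*

(c) *At a Lebesgue point $x$ of an integrable function $g$, $h^{-1}\int G_x^2(u)|g(u)-g(x)|\,du\to0$.*

*Proof.* Fix $\lambda>0$. A point that is not an $s$-point is the centre of arbitrarily short intervals $J$ with $\nu(J)>\lambda|J|^s$. By Vitali's covering lemma, the set of such points has $\mathcal H^s$-measure at most $5^s\nu(\mathbb R)/\lambda$. This gives (a).

Splitting the line at the distances $2^ih$ from $x$ gives
$$\nu(G_x^q)\le C\sum_{i\ge0}2^{-iq}\min\{1,(2^ih)^s\},\qquad q=1,2,$$
and (b) follows.

The same splitting bounds the expression in (c) by $C\sum_i2^{-i}\Omega(2^ih)$, where $\Omega(t)=t^{-1}\int_{|u-x|\le t}|g(u)-g(x)|\,du$. The function $\Omega$ is bounded and tends to $0$ with $t$. ∎

Finally, for $k\ge1$ let $\tau_k\le f$ be a density of the measure $P(X_0\in\cdot\,,\ X_k=X_0)$. We take $\tau_k\equiv0$ if this measure vanishes. Put $\tau_0=f$ and

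$$f^*=f+2\sum_{k\ge1}\tau_k.\tag{2.3}$$

## 3. Main Results

Constants $C$ may depend on the process, the kernel, the sequence $\{a_j\}$, fixed exponents and the points $x,y$. They do not depend on $n$, $h$ or the block length $m$.

**Lemma 3.1.** *If $G,g_1,\dots,g_m$ are Borel functions with $|g_j|\le G\le1$, then almost surely*
$$\Big|E\Big(\sum_{j=1}^m\bar g_j(X_j)\,\Big|\,M_{-\infty}^0\Big)\Big|\le2\{m\,\mu(G)\,\delta_m(G)\}^{1/2}+\delta_m(G).$$

*Proof.* Since $P_j+\mu=2\mu+w_j\cdot(P_j+\mu)$, we have
$$|P_j-\mu|=|w_j|\cdot(P_j+\mu)\le2|w_j|\cdot\mu+w_j^2\cdot(P_j+\mu).$$
Integrate $G$, sum over $j$, and apply the Cauchy–Schwarz inequality to $\sum_j\mu(G|w_j|)$. ∎

We begin with the covariance under a growth condition on $\gamma_n$.

**Theorem 3.2.** *Suppose $\gamma_n=O(n^b)$ for some $0\le b<1/2$. There is a Lebesgue null set $N$, depending only on $b$ and the law of $\{X_j\}$, such that the following statements hold under Conditions 1 and 2 with $\alpha>b$.*

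(a) *For $x\notin N$, $f^*(x)$ is finite and*
$$\lim_{n\to\infty}na_n^{2r+1}\operatorname{var}f_n^{(r)}(x)=\theta_rf^*(x)\int L^2.\tag{3.1}$$

(b) *If $(X_0,X_k)$ has a density for every $k\ge1$, then (1.3) holds for all $x,y\notin N$.*

*Proof. Step 1: the null set.* For rational $c\in(b,1/2)$ define
$$\Lambda_c(A)=\sum_{m=1,2,4,\dots}\big\{m^{-c}E\delta_m(A)+m^{-2c}E[D_m\delta_m(A)]\big\}.\tag{3.2}$$
This is a finite measure, because $\gamma_m=O(m^b)$.

Let $Q_k(u,\cdot)$ be a regular conditional law of $X_k$ given $X_0=u$. In case (b), choose it without atoms for every $u$. For $k\ge1$ and open intervals $J$ with rational endpoints, put $e_{k,J}(u)=f(u)Q_k(u,J\setminus\{u\})$.

Let the complement of $N$ consist of the points that are $1$-points of all the $\Lambda_c$ and Lebesgue points of all the $\tau_k$ ($k\ge0$) and $e_{k,J}$. The set $N$ is null by Lemma 2.2(a) and Lebesgue's differentiation theorem. Fix $x,y\notin N$, with $x=y$ in case (a).

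*Step 2: a fixed lag.* We claim that for $k\ge0$, as $h\to0$ and $h'/h\to1$,
$$\frac1h\operatorname{cov}\Big[L\Big(\frac{x-X_0}h\Big),L\Big(\frac{y-X_k}{h'}\Big)\Big]\to\mathbf 1_{\{x=y\}}\tau_k(x)\int L^2.\tag{3.3}$$
The two variables are bounded in absolute value by $CG_x(X_0)$ and $CG_y(X_k)$. So the product of their means is $O(h^2\ell^2)$, and it suffices to treat the mean of their product.

The event $\{X_k=X_0\}$ contributes
$$\frac1h\int L\Big(\frac{x-u}h\Big)L\Big(\frac{y-u}{h'}\Big)\tau_k(u)\,du.$$
If $x\ne y$, then $G_xG_y\le Ch(G_x+G_y)$, and this is $O(h\ell)$. If $x=y$, Lemma 2.2(c) lets us replace $\tau_k(u)$ by $\tau_k(x)$. Then $\int L(z)L(zh/h')\,dz\to\int L^2$, by continuity of dilations in $L_2(\mathbb R)$.

For $k\ge1$ and the event $\{X_k\ne X_0\}$, take a rational interval $J\ni y$. Off $J$ we have $G_y\le C_Jh$. Hence
$$\frac1hE\big[G_x(X_0)G_y(X_k);X_k\ne X_0\big]\le C_J\,\mu(G_x)+\Big\{\frac1h\int G_x^2e_{k,J}\,du\Big\}^{1/2}\Big\{\frac{\mu(G_y^2)}h\Big\}^{1/2}.$$
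The right side tends to $2\{e_{k,J}(x)f(y)\}^{1/2}$. As $J$ shrinks to $y$, $e_{k,J}(x)$ decreases to $f(x)Q_k(x,\{y\}\setminus\{x\})=0$. This proves (3.3).

*Step 3: blocks of fixed length.* From now on $h=a_n$. Put
$$g_j^x(u)=(a_n/a_j)^{r+1}L\big((x-u)/a_j\big)\quad(1\le j\le n),\qquad g_j^x=0\quad(j>n).$$
Condition 1 and Lemma 2.1 give $|g_j^x|\le CG_x$ for all $j$. Moreover,
$$\Gamma_n(x,y)=\frac1{nh}\sum_{i,j}\operatorname{cov}\big[g_i^x(X_i),g_j^y(X_j)\big].$$
Let $I_n(m)$ be the part of this expression in which $i$ and $j$ lie in the same block $(tm,(t+1)m]$, $t=0,1,\dots$. Then $I_n(m)=\Gamma_n(x,y)$ for $m\ge n$.

Fix $m$ and put $f_m^*=f+2\sum_{k=1}^{m-1}(1-k/m)\tau_k$. Apply (3.3), interchanging $x$ and $y$ when $j<i$, and use $a_{i+1}/a_i\to1$. A block $B\subset[1,n]$ contributes
$$\frac1n\sum_{i\in B}(a_n/a_i)^{2r+1}\Big\{\mathbf 1_{\{x=y\}}f_m^*(x)\int L^2+o(1)\Big\},$$
where the $o(1)$ does not depend on $n$ and tends to zero as $\min B\to\infty$. A final incomplete block contributes $O(1/n)$. By Lemma 2.1 and the Toeplitz lemma,
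$$\lim_{n\to\infty}I_n(m)=\mathbf 1_{\{x=y\}}\theta_rf_m^*(x)\int L^2.\tag{3.4}$$

*Step 4: doubling the blocks.* We use a dyadic recursion of the kind found in Peligrad and Utev [14]. Let $m$ run through the powers of $2$. Consider all sums
$$U=\sum_{j=1-m}^0\bar g_j(X_j),\qquad V=\sum_{j=1}^m\bar g_j(X_j)$$
with $|g_j|\le G_x$ for $j\le0$ and $|g_j|\le G_y$ for $j\ge1$. Taking suprema over these sums, set
$$\sigma_m(x)=\frac{\sup\|U\|_2}{(mh)^{1/2}},\qquad \kappa_m(x,y)=\frac{\sup|E(UV)|}{mh}.$$
For $m<n$, at most $n/m$ blocks of length $2m$ have both halves meeting $[1,n]$. By stationarity,
$$|I_n(2m)-I_n(m)|\le C\{\kappa_m(x,y)+\kappa_m(y,x)\}.\tag{3.5}$$

Choose a rational $c$ with $b<c<\min(\alpha,1/2)$. By (3.2) and Lemma 2.2(b),
$$\mu(G_y)\le Ch\ell,\qquad E\delta_m(G_y)\le Cm^ch\ell,$$
$$E[\delta_m(G_y)^2]\le E[D_m\delta_m(G_y^2)]\le Cm^{2c}h.$$
Lemma 3.1 therefore gives
$$\|E(V\mid M_{-\infty}^0)\|_2\le(mh)^{1/2}\varepsilon_m,\qquad \varepsilon_m=C\big(m^{c/2}h^{1/2}\ell+m^{c-1/2}\big).$$
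The same holds with $x$ in place of $y$. Hence $\kappa_m(x,y)$ and $\kappa_m(x,x)$ are at most $\sigma_m(x)\varepsilon_m$. Cutting a sum of length $2m$ in half gives
$$\sigma_{2m}(x)^2\le\sigma_m(x)^2+\sigma_m(x)\varepsilon_m,\qquad\text{so}\qquad \sigma_{2m}(x)\le\sigma_m(x)+\varepsilon_m.$$

Since $c<\alpha$, we have $n^{c/2}h^{1/2}\ell\to0$. Thus, for each power $m_0$ of $2$,
$$\sum_{m_0\le m<n}\varepsilon_m\le Cm_0^{c-1/2}+o(1).$$
Also $\sigma_1(x)^2\le\mu(G_x^2)/h\le C$. It follows that $\sigma_m(x)\le C$ for all $m<n$, and likewise $\sigma_m(y)\le C$. Summing (3.5), we obtain
$$\limsup_{n\to\infty}|\Gamma_n(x,y)-I_n(m_0)|\le Cm_0^{c-1/2}.\tag{3.6}$$

Apply (3.4) and (3.6) with $x=y$ and any admissible kernel with $\int L^2>0$. Comparing $m_0$ with $1$ shows that $f_{m_0}^*(x)$ is bounded in $m_0$. It increases to $f^*(x)$, which is therefore finite. Letting $m_0\to\infty$ in (3.4) and (3.6) proves (a). It also proves (b), where $f^*=f$. ∎

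We turn to uniform mixing, which forces $\gamma_n$ to grow more slowly than every power of $n$. The next lemma is a conditional form of the stopping argument of Ottaviani and Hoffmann-Jørgensen, used for uniformly mixing sequences by Peligrad [13].

**Lemma 3.3.** *Let $S_0=0,S_1,\dots,S_m$ be adapted to $\mathcal G_0\subset\dots\subset\mathcal G_m$, with $|S_t-S_{t-1}|\le2$. Suppose $\lambda\ge0$ and $P(|S_m-S_t|>\lambda\mid\mathcal G_t)\le1/4$ a.s. for $1\le t\le m$. Then for $q\ge1$,*
$$E(|S_m|^q\mid\mathcal G_0)\le C_q(1+\lambda)^q\quad a.s.,$$
*where $C_q$ depends only on $q$.*

*Proof.* Write $P'=P(\cdot\mid\mathcal G_0)$. For $u\ge0$ let $T$ be the first $t$ with $|S_t|>u+\lambda$. On $\{T\le m\}$ we have $|S_T|\le u+\lambda+2$. Conditioning on $\mathcal G_t$ on each event $\{T=t\}$ gives
$$P'(|S_m|>u)\ge\tfrac34P'(T\le m),\qquad P'(|S_m|>u+2\lambda+2)\le\tfrac14P'(T\le m).$$
By induction, $P'(|S_m|>i(2\lambda+2))\le3^{-i}$ for all integers $i\ge0$. ∎

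**Lemma 3.4.** *Let $\{X_j\}$ be uniformly mixing, $\varepsilon>0$ and $q\ge1$. For Borel functions with $|g_j|\le1$, put*
$$S=\sum_{j=1}^m\bar g_j(X_j),\qquad \sigma^2=m^\varepsilon\sum_{j=1}^m\mu(g_j^2).$$
*There is a nonrandom $C$, independent of $m$ and the $g_j$, such that*
$$\|S\|_2\le C\sigma,\qquad E(|S|^q\mid M_{-\infty}^0)^{1/q}\le C(1+\sigma)\quad a.s.,\tag{3.7}$$
$$D_m\le Cm^\varepsilon\quad a.s.\tag{3.8}$$

*Proof.* Choose $k$ with $\phi(k)\le1/8$ and $1+\rho(k)\le2^\varepsilon$. Let $S'$ be any subsum of $S$ whose indices lie in one residue class modulo $k$. Its earlier and later halves have correlation at most $\rho(k)$. Repeated halving gives
$$ES'^2\le(1+\rho(k))^{\lceil\log_2m\rceil}\sum_j\mu(g_j^2)\le2^\varepsilon\sigma^2.$$
Adding the $k$ classes proves the first inequality in (3.7).

Let $j_1<j_2<\cdots$ be the indices in one class. Take $\mathcal G_0=M_{-\infty}^0$, $\mathcal G_t=M_{-\infty}^{j_t}$ and $\lambda=3\cdot2^{\varepsilon/2}\sigma$. By Chebyshev's inequality and the definition of $\phi(k)$, the conditional probabilities in Lemma 3.3 are at most $1/9+1/8<1/4$. That lemma and Minkowski's inequality give the second inequality in (3.7).

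In particular, almost surely,
$$\sum_{j=1}^m(P_j-\mu)(g_j)\le C\Big\{1+\Big(m^\varepsilon\sum_{j=1}^m\mu(g_j^2)\Big)^{1/2}\Big\}.\tag{3.9}$$
Outside one null event, (3.9) holds simultaneously for all step functions $g_j$ with rational break points and rational values in $[-1,1]$. Fix a sample point outside that event. Approximation in $L_1(P_j+\mu)$ extends (3.9) to all Borel $g_j$ with $|g_j|\le1$. We may therefore take $g_j=w_j$. Since
$$(P_j-\mu)(w_j)=(P_j+\mu)(w_j^2)\ge\mu(w_j^2),$$
we obtain $D_m\le C\{1+(m^\varepsilon D_m)^{1/2}\}$. This implies (3.8). ∎

**Theorem 3.5.** *Let $\{X_j\}$ be uniformly mixing with marginal density $f$. There is a Lebesgue null set $N$, depending only on the law of $\{X_j\}$, such that statements (a) and (b) of Theorem 3.2 hold for all $r$, $K$ and $\{a_n\}$ satisfying Conditions 1 and 2.*

*In particular, when $\int L^2>0$, formula (1.3) with $y=x$ holds for almost every $x$ if and only if $P(X_0=X_k)=0$ for every $k\ge1$.*

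*Proof.* By (3.8), Theorem 3.2 applies with $b=1/i$ for every integer $i\ge3$. Take the union of the resulting null sets. Since $\int\tau_k=P(X_0=X_k)$, we have $f^*=f$ almost everywhere exactly when all these probabilities vanish. ∎

**Remark 1.** Utev [15] proved that a triangular array of centered variables obeys the central limit theorem if its $\phi$-coefficients tend to zero uniformly over the rows and Lindeberg's condition holds. In the setting of Theorem 3.5, suppose $na_n\to\infty$, $x\notin N$ and $f(x)\int L^2>0$. The variables $g_j^x(X_j)$ are uniformly bounded, and the variance of their sum tends to infinity by (3.1). So Lindeberg's condition holds, and
$$(na_n^{2r+1})^{1/2}\big\{f_n^{(r)}(x)-Ef_n^{(r)}(x)\big\}\ \Rightarrow\ \mathcal N\Big(0,\ \theta_rf^*(x)\int L^2\Big).$$

We next consider the speed of convergence and the size of the exceptional set. Note that $I_n(1)$ is the value of $\Gamma_n(x,y)$ for independent observations with density $f$. The whole effect of dependence is therefore
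$$R_n(x,y)=\Gamma_n(x,y)-I_n(1).$$

**Theorem 3.6.** *Let $\{X_j\}$ be uniformly mixing with $\beta_n=O(n)$. For each $0<s\le1$ there is a set $N_s$ with $\mathcal H^s(N_s)=0$, depending only on $s$ and the law of $\{X_j\}$, with the following property. Under Conditions 1 and 2, for all Lebesgue points $x,y\notin N_s$ of $f$,*
$$R_n(x,y)=O(a_n^{s/2-\varepsilon})\quad\text{for every }\varepsilon>0.\tag{3.10}$$
*Moreover, (1.3) holds for all Lebesgue points $x,y$ of $f$ outside a set of Hausdorff dimension zero.*

*Proof.* By (3.8), the measure $\Lambda_c$ is finite for every rational $c\in(0,1/2)$. Let $N_s$ be the set of points that fail to be $s$-points of at least one of these measures. Then $\mathcal H^s(N_s)=0$ by Lemma 2.2(a).

Keep the notation of Step 4. Write $A\preceq B$ if, for every $\varepsilon>0$, $A\le C_\varepsilon h^{-\varepsilon}B$ for all large $n$ and all powers $m<n$ of $2$. Since $n\le h^{-2/\alpha}$ eventually, this notation absorbs $\log n$ and arbitrarily small powers of $m$. By (3.5) and symmetry, it suffices to prove $\kappa_m(x,y)\preceq h^{s/2}$.

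First,
$$|E(UV)|\le m\sum_{k=1}^{2m-1}\iint G_x(u)G_y(v)\,|f_{0k}(u,v)-f(u)f(v)|\,du\,dv.$$
The square $|u-x|\le1$, $|v-y|\le1$ contributes at most $Cm\beta_{2m}h^2\ell^2$. Off this square, $G_x(u)G_y(v)\le h\{G_x(u)+G_y(v)\}$. So the rest of each integral is at most $2h\{\mu(G_x)+\mu(G_y)\}\le Ch^2\ell$. Hence
$$\kappa_m(x,y)\preceq mh.\tag{3.11}$$

Second, let $q\ge2$ and $1/q+1/q'=1$. Lemma 3.1 and Hölder's inequality give
$$|E(UV)|\le2\|U\|_2\{m\,\mu(G_y)\,E\delta_m(G_y)\}^{1/2}+\|U\|_q\,\|\delta_m(G_y)\|_{q'}.$$
By (3.7) and stationarity, $\|U\|_2\preceq(mh)^{1/2}$ and $\|U\|_q\preceq1+(mh)^{1/2}$. Since $E\delta_m(G_y)\le m^c\Lambda_c(G_y)$ with $c$ arbitrarily small, we have $E\delta_m(G_y)\preceq h^s$. Also $\delta_m(G_y)^{q'}\le D_m^{q'-1}\delta_m(G_y)$, so (3.8) gives $\|\delta_m(G_y)\|_{q'}\preceq h^{s/q'}$. As $q'$ may be arbitrarily close to $1$,
$$\kappa_m(x,y)\preceq h^{s/2}+h^s\big\{(mh)^{-1}+(mh)^{-1/2}\big\}.\tag{3.12}$$
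Use (3.11) when $mh\le h^{s/2}$ and (3.12) otherwise. This proves (3.10).

The sets $N_s$ decrease as $s$ decreases, and their intersection has dimension zero. Two points outside the intersection both lie outside some $N_s$. If they are Lebesgue points of $f$, then $R_n(x,y)\to0$. Finally, the proof of (3.4) for $m=1$ used only that $x$ and $y$ are Lebesgue points of $f$. Thus (1.3) holds. ∎

**Remark 2.** Theorems 3.2, 3.5 and 3.6 also hold for the nonrecursive estimate, in which every $a_j$ in (1.1) is replaced by $a_n$, with $1$ in place of $\theta_r$. One takes $g_j^x(u)=L((x-u)/a_n)$ in the same proofs. For both estimates the bias depends on the process only through $f$. Hence, wherever the variance formula for independent observations holds and $f(x)\int L^2>0$, the mean square error is asymptotically the same as under independence.

It remains to show that these results are sharp. The building block is a chain driven by majority votes over windows of many lengths, of the type introduced by Bramson and Kalikow [6]. The use of squared variations to control its memory follows an idea of Johansson and Öberg [10].

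**Lemma 3.7.** *Let $d\ge1$ be an integer and $0<\eta\le1/(64\sqrt d)$. There is a stationary sequence $Y_t=\pm1$ with mean zero and the following properties.*

(a) *The vector sequence formed by $p$ independent copies of $Y$ is uniformly mixing, with $\phi(1)\le8\eta\sqrt{dp}$.*

(b) *The covariances $\psi_t=EY_0Y_t$, $t\ge1$, are summable and satisfy $0\le\psi_t\le3\eta$ and $\sum_{t=1}^{2^d}\psi_t\ge c_0\eta d$, where $c_0>0$ is an absolute constant.*

*Proof.* Given the past, let $Y_t=\pm1$ with probabilities $(1\pm W_t)/2$, where
$$W_t=\eta\sum_{i=1}^d2^{-i/2}\operatorname{sgn}(Y_{t-1}+\dots+Y_{t-2^i}),\qquad \operatorname{sgn}0=0.$$
We have $|W_t|\le3\eta<1/2$. This defines a Markov chain of finite order with positive transition probabilities. Its stationary version is unique, hence invariant under $Y\mapsto-Y$. It is uniformly mixing at a geometric rate, so the $\psi_t$ are summable. Also $|\psi_t|=|E(Y_0W_t)|\le3\eta$.

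(a) Compare two pasts up to time $0$, followed by the same $Y_1,\dots,Y_{t-1}$. The terms of $W_t$ with $2^i<t$ agree. The two values of $W_t$ therefore differ by at most $7\eta t^{-1/2}$, and they coincide for $t>2^d$.

The Kullback–Leibler divergence between two sign variables with means $W,W'\in[-\frac12,\frac12]$ is at most $\frac43(W-W')^2$. By the chain rule, the divergence between the two laws of $(Y_t)_{t\ge1}$ is at most
$$\tfrac43\cdot49\,\eta^2(1+d\log2)\le111\,\eta^2d.$$
For $p$ copies this bound is multiplied by $p$. Pinsker's inequality bounds the total variation distance by $8\eta\sqrt{dp}$. The stationary law of the future is a mixture of these conditional laws, so the same bound holds for $\phi(1)$. Uniform mixing follows from (2.1).

(b) Start the chain from a constant past and generate it from independent uniform variables, putting $Y_t=1$ when the $t$-th of them exceeds $(1-W_t)/2$. Each $Y_t$ is a nondecreasing function of these variables. Nondecreasing functions of independent variables are nonnegatively correlated [8]. Passing to the stationary limit, any two nondecreasing functions of finitely many $Y_t$ are nonnegatively correlated. In particular, $\psi_t\ge0$.

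Put $S_m=Y_{-1}+\dots+Y_{-m}$. Then $\|S_m\|_2$ is nondecreasing in $m$ and at least $\sqrt m$. One copy of $Y$ has $\phi(1)\le1/8$. So Lemma 3.3, applied in forward time with $\lambda=3\|S_m\|_2$, gives $\|S_m\|_4\le C\|S_m\|_2$ with an absolute $C$. From $\|S_m\|_2^3\le\|S_m\|_1\|S_m\|_4^2$ we get $E|S_m|\ge c_0\sqrt m$.

Finally, $E[\operatorname{sgn}(S_{2^i})(S_{2^d}-S_{2^i})]\ge0$ by the correlation property. Therefore
$$\sum_{t=1}^{2^d}\psi_t=E(W_0S_{2^d})\ge\eta\sum_{i=1}^d2^{-i/2}E|S_{2^i}|\ge c_0\eta d.\qquad∎$$

**Theorem 3.8.** *Let $r=0$ and $a_n=n^{-\alpha}$ with $0<\alpha<1$. Let $K$ be a bounded symmetric probability density vanishing outside $[-1,1]$. There are strictly stationary sequences, with $X_0$ uniform on $[0,1]$ and $f_{0k}\le2$ for all $k$, of the following kinds.*

(a) *For each $0\le s\le1$, a uniformly mixing sequence such that*
$$\limsup_{n\to\infty}a_n^{-s/2}R_n(x,x)=\infty$$
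*for all $x$ in a set $F\subset(0,1)$ with $\mathcal H^s(F)>0$. For $s=0$ this means that $F$ is nonempty. For $s=1$ one can take $F=(0,1)$.*

(b) *A sequence with $\rho(k)\to0$ such that $\limsup_n na_n\operatorname{var}f_n^{(0)}(x)=\infty$ for every $x\in(0,1)$.*

*Proof. Step 1: one digit.* Take $d,\eta$ as in Lemma 3.7 and integers $p,v\ge1$, and put $M=2pv$. Among the digits $0,\dots,M-1$, call the multiples of $v$ *active*. They form the pairs $A_\iota=\{\iota v,\ \iota v+M/2\}$, $0\le\iota<p$. Let $\chi_\iota$ equal $1$ and $-1$ on the two members of $A_\iota$, and $0$ elsewhere.

Let $\zeta_j$ be independent uniform digits. Let $\mathbf Y=(Y^0,\dots,Y^{p-1})$ consist of independent copies of $Y$, independent of $\zeta$. If $\zeta_j$ is not active, put $\xi_j=\zeta_j$. Number the times $j$ with $\zeta_j\in A_\iota$ consecutively by the integers, giving the first positive time the number $1$. At the time numbered $t$, let $\xi_j$ be the member of $A_\iota$ with $\chi_\iota(\xi_j)=Y_t^\iota$.

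Given $\zeta$, a time shift only shifts each of the independent stationary sequences $Y^\iota$. Hence $\xi$ is stationary, and $\xi_0$ is uniform. The past $(\xi_j)_{j\le0}$ and the future $(\xi_j)_{j\ge1}$ are functions of the past and the future of $(\zeta,\mathbf Y)$, respectively. By (2.1) and Lemma 3.7(a),
$$\phi_\xi(1)\le8\eta\sqrt{dp},\qquad \rho_\xi(1)\le2(8\eta\sqrt d)^{1/2}.\tag{3.13}$$

Let $H$ be the event that $\zeta_1,\dots,\zeta_{k-1}$ hit every pair at least $t$ times. It is independent of the past. On $H$, $(\xi_j)_{j\ge k}$ is a function of $(\zeta_j)_{j\ge1}$ and $(\mathbf Y_j)_{j>t}$. Thus $\phi_\xi(k)\le\phi_{\mathbf Y}(t)+P(H^c)$. Letting $k\to\infty$ and then $t\to\infty$ shows that $\xi$ is uniformly mixing.

For $k\ge1$, conditioning on $\zeta$ gives
$$P(\xi_0=a,\xi_k=a')=M^{-2}\{1+\Delta_k(a,a')\},\qquad \Delta_k(a,a')=\omega_k\sum_\iota\chi_\iota(a)\chi_\iota(a').$$
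Here $\omega_k=E\psi_{1+Z}$, with $Z$ binomial with parameters $k-1$ and $2/M$. Equivalently, $\omega_k=\frac M2\sum_t\psi_tP(T_t=k)$, where $T_t$ is the time of the $t$-th success in Bernoulli trials with success probability $2/M$. Since $ET_t=tM/2$, Markov's inequality and Lemma 3.7(b) give
$$0\le\omega_k\le3\eta,\qquad\sum_k\omega_k<\infty,\qquad\sum_{k\le2^dM}\omega_k\ge\tfrac14c_0M\eta d.\tag{3.14}$$

*Step 2: the sequence.* Take independent digit processes $\xi^{(1)},\xi^{(2)},\dots$ of this kind, and set
$$X_j=\sum_{l\ge1}\frac{\xi_j^{(l)}}{M_1\cdots M_l}.$$
Their parameters, and sample sizes $1=n_0<n_1<\cdots$, are chosen inductively. At stage $l$, suppressing the index $l$ where convenient, put
$$B=M_1\cdots M_{l-1},\qquad \epsilon_l=\frac{2^{-l}}{64\,n_{l-1}},\qquad d=\big\lceil(lB/\epsilon_l)^2\big\rceil.$$
The remaining parameters are as follows.

* In (a) with $s<1$, take $v\ge2$ large, $p=\lfloor v^{s/(1-s)}\rfloor$ and $\eta=\epsilon_l/\sqrt{dp}$.
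* In (a) with $s=1$, take $v=1$, $p$ large and $\eta=\epsilon_l/\sqrt{dp}$.
* In (b), take $v=1$, $p$ large and $\eta=\epsilon_l/\sqrt d$.

In (a) we have $p\le M^s\le2p$. In all cases $M$ can be made as large as we please.

Let $n=n_l$ be the least positive multiple of $4$ with $a_{n/2}\le1/(2BM)$, and let $h=a_n$. Since $\alpha<1$, we have $n/M\to\infty$ as $M\to\infty$. For large $M$, therefore,
$$M\ge8,\qquad n>n_{l-1},\qquad 2^dM\le n/4,\qquad \frac1{8BM}\le h\le\frac1M.\tag{3.15}$$
One more lower bound on $M$ is imposed in Step 3.

In (a), the $l$-th digit process has $\phi(1)\le8\epsilon_l$, which is summable in $l$. So $X$ is uniformly mixing, by (2.1) and dominated convergence. In (b), the $l$-th digit process has $\rho(1)\le2(8\epsilon_l)^{1/2}$, which tends to $0$ as $l\to\infty$, and each digit process has $\rho(k)\to0$. So $X$ has $\rho(k)\to0$, again by (2.1).

Clearly $X_0$ is uniform. Regard $\Delta_k^{(l)}$ and the corresponding $\chi_\iota$ as functions of the $l$-th digits of points of $[0,1)$. Then $f_{0k}=\prod_l(1+\Delta_k^{(l)})$ on the unit square. The product converges uniformly and is at most $e^{3/64}<2$.

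*Step 3: the variance at time $n=n_l$.* Let $x\in(0,1)$ have an active $l$-th digit. The functions $g_i=g_i^x$ are nonnegative, have integral $h$, and vanish outside $[x-a_i,x+a_i]$. We have
$$R_n(x,x)=\frac2{nh}\sum_{i<j\le n}\int_0^1\!\!\int_0^1g_i(u)g_j(u')\{f_{0,j-i}(u,u')-1\}\,du\,du'.$$
Let $C_l$ denote constants depending only on $\alpha$ and the stages before $l$. By (3.14) and the choice of the $\epsilon_{l'}$,
$$\sum_{k\le n}\|f_{0k}-1-\Delta_k^{(l)}\|_\infty\le2\sum_{l'<l}\sum_k\omega_k^{(l')}+6n_l\sum_{l'>l}\epsilon_{l'}\le C_l.$$
With $\langle\cdot,\cdot\rangle$ the inner product on $[0,1]$, it follows that
$$R_n(x,x)\ge\frac2{nh}\sum_{i<j\le n}\omega_{j-i}^{(l)}\sum_\iota\langle g_i,\chi_\iota\rangle\langle g_j,\chi_\iota\rangle-C_lh.\tag{3.16}$$

Let $i_0$ be the first index with $a_{i_0}<1/(8B)$; then $i_0\le n/2$. The inner sum in (3.16) is at most $h^2$ in absolute value. So the terms with $i<i_0$ contribute at most $2i_0h\le C_lh$ in absolute value.

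Points at which $\chi_\iota$ has opposite signs are at least $1/(4B)$ apart. Hence no $\chi_\iota$ changes sign on $[x-a_{i_0},x+a_{i_0}]$, and every term with $i\ge i_0$ is nonnegative.

The points sharing their first $l$ digits with $x$ form an interval of length $1/(BM)$. For $i\ge n/2$ this interval contains $(x-a_i,x)$ or $(x,x+a_i)$. By symmetry of $K$, $|\langle g_i,\chi_\iota\rangle|\ge h/2$ for the pair $A_\iota$ containing the $l$-th digit of $x$.

Among the nonnegative terms, keep those with $n/2<i\le3n/4$ and $j-i\le n/4$. By (3.14) and (3.15),
$$R_n(x,x)\ge\frac{c_0}{32}\,hM\eta d-C_lh\ge\frac{c_0}{256}\,\frac{\eta d}B-C_lh.$$
We require $M$ to be so large that $C_lh\le h^{1/2}$.

In (b), every digit is active and $\eta d/B\ge l$. Hence $R_{n_l}(x,x)\to\infty$ for every $x\in(0,1)$, which proves (b).

In (a), $\eta d/B\ge l/\sqrt p\ge l\,h^{s/2}$. Hence $a_{n_l}^{-s/2}R_{n_l}(x,x)\to\infty$ on the set $F$ of points of $(0,1)$ all of whose digits are active.

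*Step 4: the size of $F$.* For $s=1$ we have $F=(0,1)$. For $s<1$, let $\nu$ be the law of a number whose digits are independent and uniform on the active digits. Then $\nu(F)=1$.

Put $\lambda_l=(M_1\cdots M_l)^{-1}$ and $\lambda_0=1$. Since $2p_l\ge M_l^s$, an interval determined by the first $l$ digits has $\nu$-mass at most $\lambda_{l-1}^s/(2p_l)\le\lambda_l^s$. An interval of length $t\in[\lambda_l,\lambda_{l-1}]$ meets at most $2+t/(v_l\lambda_l)$ such intervals with active last digit. As $2p_lv_l\lambda_l=\lambda_{l-1}$, its mass is at most
$$2\lambda_l^s+t\lambda_{l-1}^{s-1}\le3t^s.$$
The mass distribution principle gives $\mathcal H^s(F)\ge1/3$. ∎

**Remark 3.** All the sequences in Theorem 3.8 have $\beta_n=O(n)$. Theorems 3.5 and 3.6 thus apply to the sequence in (a) with $s=0$, whereas no theorem giving (1.3) at every continuity point can apply to it. On the other hand, $\gamma_n$ involves the whole past and $\beta_n$ involves only pairs. We do not claim that $\beta_n=o(1/a_n)$ implies the hypothesis of Theorem 3.2.

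## Conclusions

1. Under Conditions 1 and 2, uniform mixing alone determines the asymptotic variance of $f_n^{(r)}(x)$ at almost every $x$, for every $r\ge0$. Dependence enters the limit only through exact repetitions of observations.

2. When the joint densities exist, the hypotheses $\sum\phi(k)^{1/2}<\infty$ and $\beta_n=o(1/a_n)$ of [1, Theorem 3.3(a)] can be replaced by $\phi(k)\to0$, at the cost of a Lebesgue null set.

3. If also $\beta_n=O(n)$, the exceptional Lebesgue points form a set of dimension zero, and the effect of dependence is $O(a_n^{1/2-\varepsilon})$ almost everywhere, however slowly $\phi(k)$ tends to zero. For $r=0$, the relation between the exponent $s/2$ and the dimension $s$ is exact.

4. The almost everywhere formula is false under the maximal correlation condition alone, and hence under strong mixing alone, even with uniformly bounded joint densities.

## References

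[1] K.I. Abdul-Al, On rate of convergence of recursive kernel estimates of probability densities, Technical Report 100, Department of Mathematical Sciences, King Fahd University of Petroleum and Minerals, (1987).

[2] R. Bojanic, E. Seneta, A unified theory of regularly varying sequences, Math. Z., 134, (1973), 91–106.

[3] D. Bosq, F. Merlevède, M. Peligrad, Asymptotic normality for density kernel estimators in discrete and continuous time, J. Multivariate Anal., 68, (1999), 78–95.

[4] R.C. Bradley, Asymptotic normality of some kernel-type estimators of probability density, Statist. Probab. Lett., 1, (1983), 295–300.

[5] R.C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surveys, 2, (2005), 107–144.

[6] M. Bramson, S. Kalikow, Nonuniqueness in g-functions, Israel J. Math., 84, (1993), 153–160.

[7] J.V. Castellana, M.R. Leadbetter, On smoothed probability density estimation for stationary processes, Stochastic Process. Appl., 21, (1986), 179–193.

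[8] J.D. Esary, F. Proschan, D.W. Walkup, Association of random variables, with applications, Ann. Math. Statist., 38, (1967), 1466–1474.

[9] Y. Huang, X. Chen, W.B. Wu, Recursive nonparametric estimation for time series, IEEE Trans. Inform. Theory, 60, (2014), 1301–1312.

[10] A. Johansson, A. Öberg, Square summability of variations of g-functions and uniqueness of g-measures, Math. Res. Lett., 10, (2003), 587–601.

[11] L. Le Cam, Asymptotic Methods in Statistical Decision Theory, Springer, (1986).

[12] E. Masry, Recursive probability density estimation for weakly dependent stationary processes, IEEE Trans. Inform. Theory, 32, (1986), 254–267.

[13] M. Peligrad, An invariance principle for φ-mixing sequences, Ann. Probab., 13, (1985), 1304–1313.

[14] M. Peligrad, S. Utev, A new maximal inequality and invariance principle for stationary sequences, Ann. Probab., 33, (2005), 798–815.

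[15] S.A. Utev, The central limit theorem for φ-mixing arrays of random variables, Theory Probab. Appl., 35, (1990), 131–139.

[16] G. Viennet, Inequalities for absolutely regular sequences: application to density estimation, Probab. Theory Related Fields, 107, (1997), 467–492.

[17] C.T. Wolverton, T.J. Wagner, Asymptotically optimal discriminant functions for pattern classification, IEEE Trans. Inform. Theory, 15, (1969), 258–265.

[18] H. Yamato, Sequential estimation of a continuous probability density function and mode, Bull. Math. Statist., 14, (1971), 1–12.

[19] Y. Zhao, Z. Lin, Limit theorems for kernel density estimators under dependent samples, arXiv:1305.5882, (2013).
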